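# SLOW RAMPS REMOVE THE LOGARITHM: A SHARP THRESHOLD FOR RANDOM TONES IN A CLOCKED RAND PPM CONVERTER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pulse-position-modulation (PPM) converter samples at times that its input selects. We show that this dependence can beat the $s\log(N/s)$ bound of compressive sampling. In our model the comparator is clocked at a fixed multiple of the Nyquist rate and has independent Gaussian noise. The input has $s=N^{\alpha+o(1)}$ tones of equal power, $0<\alpha<1$, at a fixed signal-to-noise ratio (SNR). Their phases, and their frequencies on a grid of $N$ points, are independent and uniform.

Take $K\sim\beta s$ randomly started ramps, shorter than the sampling period by a suitable polylogarithmic factor, and let $N\to\infty$. If $\beta>1+1/\mathrm{SNR}$, one thresholded FFT recovers the tones with vanishing mean square error. If $\beta<1+1/\mathrm{SNR}$, no decoder does asymptotically better than returning zero. This remains true when the ramps are replaced by arbitrary input-independent waveforms lasting at most one sampling period each. We also find the threshold for shorter ramps of polynomial length and for unequal tones of power $O(1/K)$.

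***Index Terms*—** Pulse position modulation, signal-dependent sampling, compressive sampling, sharp thresholds

## 1. INTRODUCTION

A PPM converter digitizes the time at which its input meets a reference ramp [1]. Yenduri, Gilbert, Flynn and Naraghi [2] made it a compressive sampler, the rand PPM, by starting the ramps at random. They note that its measurement matrix depends on the signal, which obstructs the usual analysis. They also state, with a proof sketch, a recovery guarantee from $O(s/\epsilon^2)$ crossings, with no factor of $\log N$. In noise, nonadaptive linear measurements need that factor [3, 4], and adaptive point samples can save at most $\log\log N$ [5]. This raises a question: *can signal dependence make a crossing more informative than a sample, and by exactly how much?*

We answer this for random tones and a clocked, noisy comparator. A slow ramp fires at one of the highest peaks of the input, and the position of a peak says something about the phases of all the tones. Suppose that the ramps are nearly as slow as possible and that each tone carries a fraction $O(1/K)$ of the total power, noise included. Then $K$ crossings locate a tone, within a list of $O(K)$ frequencies, if its fraction is above $(1+\epsilon)/K$. They cannot do so if it is below $(1-\epsilon)/K$. The limit is attained by the correlations $B^Hy$ with which the algorithms of [2] begin. No result of [2] is used in the proofs.

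Sparse reconstruction from zero and level crossings was studied algorithmically and by simulation in [6, 7]. The closest theoretical work we know is by Hadar and Shayevitz [8]. They showed that the index of a maximum, or of a first threshold passage, is an effective message for estimating a correlation. Weiss, Kochman and Wornell [9] applied this to time delays. The idea that a peak among $W$ values is worth order $\log W$ samples comes from that work. There the decoder has its own correlated sequence and estimates a fixed number of parameters. Here it has only the crossing times and must find polynomially many frequencies.

## 2. HARDWARE DESIGN

A block lasts $N$ Nyquist intervals, with $N$ odd. The comparator is read at $R$ ticks per interval, where $R\ge1$ is a fixed integer. Time is indexed by $\mathbb Z_M$, where $M=RN=KT$, and is divided into $K$ cells of $T$ ticks. Thus $T$ is the sampling period. The comparator sees $x(t)+w(t)$, where the $w(t)$ are independent $\mathcal N(0,\sigma^2)$ variables. The constant $\sigma>0$ may be arbitrarily small.

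A ramp lasts $W\le T$ ticks. The starts $\tau_i$ are independent and uniform on $\{(i-1)T,\dots,iT-W\}$, so ramps never overlap. At tick $\tau_i+d$ the reference is
$$r_d=A(1-2d/W),\qquad 1\le d\le W.$$
A rising ramp is equivalent by symmetry. The ramp *fires* at the first delay $d_i$ at which $x+w$ is at least the reference. The output is $t_i=\tau_i+d_i$ and $y_i=r_{d_i}$. If the ramp never fires, set $d_i=W$ and $y_i=0$.

Throughout, $N\to\infty$ with $K=N^{\alpha+o(1)}$ and $W=N^{\omega+o(1)}$, for fixed $\alpha,\omega>0$. Put
$$\ell=\ln N,\qquad u=\sqrt{2\ln W},\qquad \theta=\frac{1-\alpha}{\omega}=\lim\frac{\ln T}{\ln W}\ge1.$$
The full scale $A$ is any number in $[u,\ell]$.

## 3. RECONSTRUCTION ALGORITHM

### 3.1. The input and the measurement matrix

Let $I_f=\{n\in\mathbb Z:|n|<N/2\}$ and $e_n(t)=e^{2\pi\mathrm i nt/M}$. The input is
$$x=\zeta_0+\sum_{k=1}^s\xi_k,\qquad \xi_k=a_ke_{f_k}+\bar a_ke_{-f_k},\qquad a_k=\sqrt{p_k/2}\,e^{\mathrm i\phi_k}.$$
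Each $f_k$ is uniform on $I_f$ and each $\phi_k$ is uniform on $[0,2\pi)$. The tone $\xi_k$ then has covariance $p_k\Gamma$, where
$$\Gamma(t,t')=\frac1N\sum_{n\in I_f}e_n(t-t').$$
The in-band noise $\zeta_0$ is centered Gaussian with covariance $p_0\Gamma$, where $p_0\ge0$. Frequencies, phases, noises and starts are all independent. The powers are deterministic and satisfy
$$\sigma^2+p_0+\sum_{k=1}^sp_k=1,\qquad \max_{k\ge1}p_k=O(1/K),\qquad s\le N.$$
The matrix $\Gamma$ has operator norm $R$, and it vanishes between distinct ticks that are congruent modulo $R$.

Write $X_n=M^{-1}\sum_tx(t)e_{-n}(t)$. Let $X^\circ$ be the corresponding coefficients of $\sum_k\xi_k$, and let $S=\{\pm f_k\}$. The covariance formula gives $\mathbb E|X_n|^2\le1/N$ and
$$\mathbb E|X_{f_k}-a_k|^2+\mathbb E|X^\circ_{f_k}-a_k|^2=O(1/N).\tag{1}$$
The measurement matrix is $B_{in}=e_n(t_i)$, and we set
$$F_n=(B^Hy)_n=\sum_iy_ie_{-n}(t_i).$$

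### 3.2. ALGORITHM: Thresholded correlation

> INPUT: $(t_i,y_i)$ for $i=1,\dots,K$, and a constant $c>\theta$.
>
> OUTPUT: A list $\hat S$ and an estimate $\tilde X$.
>
> **Estimation:** For $n\in I_f$, put $\hat X_n=F_n/(Ku^2)$ if $K\nmid n$, and $\hat X_n=0$ otherwise.
>
> **Identification:** Put $\hat S=\{n:2K|\hat X_n|^2\ge c\}$. Set $\tilde X=\hat X$ on $\hat S$ and $\tilde X=0$ elsewhere.

**Theorem 1** *There is an absolute constant $C_0$ with the following property. In the model above, let $W\le T/\ell^{C_0}$ and fix $c'>c>\theta$.*

*(a) Uniformly over tones with $p_k\ge c'/K$,*
$$\Pr(f_k\in\hat S)\to1,\qquad \mathbb E|\tilde X_{f_k}-a_k|^2=o(1/K).$$

*(b) We have $\mathbb E|\hat S|=O(K)$ and, for some $\epsilon>0$,*
$$\mathbb E\sum_{n\notin S}|\tilde X_n|^2=O(N^{-\epsilon}),\qquad \mathbb E|\hat S\setminus S|=O(KN^{-\epsilon}).$$

*The runtime is $O(N\log N)$.*

### 3.3. Analysis of the ALGORITHM

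We show that, after averaging over the starts and the comparator noise, the converter acts on these inputs as a linear filter of gain about $u^2$. The difficulty is to bound intermodulation at all frequencies at once.

Write $a\lesssim b$ if $|a|\le C\ell^{C'}b$, where $C'$ is absolute and $C$ may depend on the fixed parameters. A quantity is *negligible* if it decays faster than every power of $N$. An event is negligible if its probability is. All estimates are uniform in the frequencies, the tone index and the reference, so we may unite polynomially many negligible events. Let $Q$ be the standard normal tail function.

Call $G:\mathbb R^M\to\mathbb C$ *local of order $J$* if $G=\sum_{i=1}^KG_i$, the $G_i$ depend on disjoint sets of ticks, and everywhere
$$\sum_{t_1,\dots,t_j}|\partial_{t_1}\cdots\partial_{t_j}G_i|\lesssim1\qquad(1\le j\le J).$$
A directional derivative $DG[e_m]$ is then local of order $J-1$. For $J\ge2$ we also have $\|\nabla G\|_2^2\lesssim K$ and $\|\nabla^2G\|_F^2\lesssim K$.

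**Lemma 2** *Place one window, with any reference waveform, in each of $K$ disjoint sets of ticks, independently of $x$ and $w$. Let $\chi_i\lesssim1$ be a function of the position of window $i$ and its firing tick, equal to zero if it does not fire. Then $\mathbb E[\sum_i\chi_i\mid x]$ is local of order six.*

**Proof:** Fix a window and number its ticks by $d$. It fires at $d$ with probability
$$\pi_d=q_d\prod_{m<d}(1-q_m),\qquad q_d=Q\big((r_d-x(d))/\sigma\big).$$
Mills' inequality for $|\eta|\le\ell$, and Gaussian decay otherwise, give
$$|Q^{(j)}(\eta)|\le C\ell^jQ(\eta)(1-Q(\eta))+Ce^{-\ell^2/3}\qquad(1\le j\le6).$$
Consider a partial derivative of $\pi_d$ of order $j$ that involves the set $U$ of ticks. Up to a negligible term, it is at most $C\ell^j\pi_d\prod_{m\in U,\,m<d}q_m$ in modulus. With $L_d=\sum_{m<d}q_m$, the total over all such derivatives and all $d$ is at most
$$C\ell^j\sum_dq_de^{-L_d}(1+L_d)^j+o(1).$$
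Since $L_{d+1}-L_d=q_d\le1$, the last sum is at most $e\int_0^\infty e^{-L}(1+L)^j\,dL$. Multiply by the bound on $\chi_i$ and average over the window position. ∎

Let $\zeta_1,\dots,\zeta_s$ be further independent centered Gaussian vectors with covariances $p_k\Gamma$. Define
$$x_k=\zeta_0+\sum_{1\le m\le k}\xi_m+\sum_{m>k}\zeta_m,\qquad b_k=x_k-\xi_k=x_{k-1}-\zeta_k.$$
Thus $x_s=x$, while $z=x_0$ is stationary and Gaussian. The next lemma uses Lindeberg's replacement method; see [10], and [11] for its use with maxima. We arrange for the errors to be multiplicative, so that very small probabilities can be compared.

**Lemma 3** *Let $G$ be local of order four, let $K^{-1/2}\le\gamma\le1$, and suppose $\|\nabla G\|_2^2\lesssim\gamma K$ everywhere. Suppose that, outside a negligible event, every $b=b_k$ satisfies*
$$\max_{m\in I_f}|DG(b)[e_m]|\lesssim\gamma K,\qquad \frac1N\sum_{m\in I_f}|D^2G(b)[e_m,e_{\pm m}]|^2\lesssim\gamma^2K^2\tag{2}$$
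*for both signs. Then, outside a negligible event, $G(x_k)-\mathbb EG(z)\lesssim\sqrt{\gamma K}$ for all $k$.*

**Proof:** We may assume that $G$ is real. The function $\psi(h)=1/(1+e^{-h})$ satisfies $0<\psi'\le\psi\le\min(1,e^h)$, and $|\psi^{(j)}|\le C\psi$ for $j\le4$. For a large absolute constant $C_1$, put
$$\lambda=\ell^{-C_1}(\gamma K)^{-1/2},\qquad \Psi=\psi\big(\lambda(G-\mathbb EG(z))-\ell^2\big).$$

Fix $k$, write $p=p_k$, and condition on a value $b$ of $b_k$ satisfying (2). Let $\xi$ be either $\xi_k$ or $\zeta_k$, and let $\Delta(h)=G(b+h\xi)$. In both cases
$$\mathbb E\Delta'(0)^2\le Rp\|\nabla G(b)\|_2^2\lesssim Kp,\qquad \mathbb E\Delta''(0)^2\lesssim\gamma^2K^2p^2.$$
For the tone, the second bound follows from (2). For the Gaussian, $\Delta''(0)$ has the same mean as for the tone, and its variance is at most $2R^2p^2\|\nabla^2G(b)\|_F^2\lesssim Kp^2$.

Let $\mathcal E$ be the event that $\|\xi\|_\infty\le\ell\sqrt p$ and $\Delta'(0)\lesssim\gamma K\sqrt p$. For the tone it always holds. For the Gaussian its complement is negligible, because $\gamma^2K\ge1$.

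Put $\Delta_j=\max_{0\le h\le1}|\Delta^{(j)}(h)|$. On $\mathcal E$, locality gives $\Delta_j\lesssim Kp^{j/2}$. We also have $\Delta_j\le|\Delta^{(j)}(0)|+\Delta_{j+1}$ and $Kp=O(1)$. Hence on $\mathcal E$, with expectations restricted to $\mathcal E$,
$$\Delta_1\lesssim\gamma K\sqrt p,\quad \mathbb E\Delta_1^2\lesssim Kp,\quad \mathbb E\Delta_2^2\lesssim\gamma^2Kp,\quad \Delta_3\lesssim\sqrt p,\quad \Delta_4\lesssim p.$$
In particular $\lambda\Delta_1\le1$, so $\Psi(b+h\xi)$ stays within a factor $e$ of $\Psi(b)$. Its fourth derivative in $h$ is bounded by
$$C\Psi(b)\big(\lambda^4\Delta_1^4+\lambda^2\Delta_2^2+\lambda^2\Delta_1\Delta_3+\lambda\Delta_4\big).$$
Each term in the parentheses has expectation $\lesssim\ell^{-C_1}p$.

The cubic Taylor polynomial at $h=0$ has the same expectation for $\xi_k$ and $\zeta_k$, since both are symmetric and have the same covariance. Its second moment is polynomially bounded and $\Psi\le1$, so $\mathcal E^c$ contributes negligibly. Therefore, up to a negligible term,
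$$\mathbb E\Psi(b+\xi_k)\le\mathbb E\Psi(b+\zeta_k)+p\Psi(b)\le(1+3p)\,\mathbb E\Psi(b+\zeta_k).$$
Average over $b$ and iterate. Since $\sum p_k\le1$, we get $\mathbb E\Psi(x_k)\le e^3\,\mathbb E\Psi(z)$ up to a negligible term.

A centered $L$-Lipschitz function of a standard Gaussian vector has moment generating function at most $e^{\lambda^2L^2/2}$ [12, Theorem 5.5]. For $G(z)$ we have $L^2\lesssim\gamma K$, so $\mathbb E\Psi(z)\le e^{1-\ell^2}$. Finally, $\Psi\ge1/2$ whenever $G-\mathbb EG(z)\ge\ell^2/\lambda$. This gives the upper tail, and $-G$ gives the lower tail. ∎

For $\gamma=1$ the hypotheses of Lemma 3 follow from locality. Also $G(x_k)-G(b_k)\lesssim K\sqrt{p_k}$. So every $G$ that is local of order four satisfies, outside a negligible event,
$$G(x)-\mathbb EG(z)\lesssim\sqrt K,\qquad G(b_k)-\mathbb EG(z)\lesssim\sqrt K.\tag{3}$$
This is too weak to give a sharp threshold directly. Applied to derivatives, however, it lets us use Lemma 3 again with a small $\gamma$.

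Let $(d,y)$ be the delay and level of a single ramp started at time $0$. For $n\in\mathbb Z_M$, define
$$g_n(x)=\mathbb E[y\,e_{-n}(d)\mid x],\qquad H_n=\mathbb E\,Dg_n(z)[e_n],\qquad G_n(x)=\mathbb E[F_n\mid x].$$
The proof of Lemma 2 gives $H_n\lesssim1$.

**Lemma 4** *If $W\le T/\ell^{C_0}$ with $C_0$ large enough, then outside a negligible event*
$$G_n(x)=KH_nX_n+o(\sqrt K)$$
*uniformly over $n\in I_f$ with $K\nmid n$.*

**Proof:** Let $\nu(m)=\sum_i\mathbb Ee_m(\tau_i)$. Summing geometric series gives $\nu(0)=K$ and
$$\nu(m)=0\ \text{ if }K\nmid m,\qquad |\nu(m)|\le2KW/T\ \text{ if }M\nmid m.\tag{4}$$
Since $z$ is stationary, for $j=0,1,2$,
$$\mathbb ED^jG_n(z)[e_{m_1},\dots,e_{m_j}]=\nu(m_1+\dots+m_j-n)\;\mathbb ED^jg_n(z)[e_{m_1},\dots,e_{m_j}].$$
The last factor is $\lesssim1$.

Take $G=G_n-KH_nX_n$ and $\gamma=\max(W/T,K^{-1/2})$. Because $KX_n=T^{-1}\sum_tx(t)e_{-n}(t)$, the function $G$ is local of order six. Moreover $\mathbb EG(z)=0$. A given tick lies under a ramp with probability at most $2W/T$. Hence $\partial_tG\lesssim\gamma$ and $\|\nabla G\|_2^2\lesssim\gamma K$.

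The mean of $DG(z)[e_m]$ is zero for $m=n$, by the definition of $H_n$. For other $m\in I_f$ it is $\lesssim\gamma K$ by (4). The mean of $D^2G(z)[e_m,e_{-m}]$ is zero. The mean of $D^2G(z)[e_m,e_m]$ is $\lesssim\gamma K$, except for at most two solutions of $2m\equiv n\pmod M$, where it is $\lesssim K$.

Apply (3) to each of these derivatives. Since $\sqrt K\le\gamma K$ and $1/N\le\gamma^2$, condition (2) follows. Lemma 3 now gives $G(x)\lesssim\sqrt{\gamma K}$, which is $o(\sqrt K)$ for large $C_0$. ∎

Next we compute the gain through a Gaussian identity, in the spirit of triggered correlation [13].

**Lemma 5** *For the input $z$ we have $\mathbb E(y-u)^2=o(u^2)$. Moreover,*
$$\frac1N\sum_{n\in I_f}|H_n/u^2-1|^2\to0.$$

**Proof:** The process $v=z+w$ is stationary Gaussian with unit variance. A union bound gives
$$\Pr\Big(\max_{1\le m\le W}v(m)>u+h\Big)\le e^{-h^2/2}\qquad(h\ge0),$$
which bounds $y$ from above. Now fix a small $\delta>0$. The reference lies in $[(1-2\delta)u,(1-\delta)u]$ at $W^{1-o(1)}$ multiples of $R$. The values of $v$ there are independent, and each exceeds $(1-\delta)u$ with probability $W^{-(1-\delta)^2-o(1)}$. So outside a negligible event the ramp fires with $y\ge(1-2\delta)u$. Since $|y|\le\ell$, the first claim follows.

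Write $v=\sum_{n\in\mathbb Z_M}V_ne_n$ and $\rho_n=\mathbb E|V_n|^2$. Then $\sum\rho_n=1$ and $\rho_n\ge\sigma^2/M$. The covariance $\Sigma$ of $v$ satisfies $\Sigma e_n=M\rho_ne_n$. Differentiating the Gaussian density with respect to its mean gives
$$H_n=\mathbb E[y\,e_{-n}(d)\,v^\top\Sigma^{-1}e_n]=\rho_n^{-1}\,\mathbb E[y\,e_{-n}(d)\overline{V_n}].$$

For a sequence with $\chi_{-n}=\bar\chi_n$, the process $v_\chi=\sum\chi_nV_ne_n$ is real, stationary and Gaussian. Its variance is $\|\chi\|_\rho^2=\sum\rho_n|\chi_n|^2$. Over $W$ ticks, the standard Gaussian maximal bounds give $\mathbb E\max v_\chi\le u\|\chi\|_\rho$ and $\mathbb E\max v_\chi^2=O(u^2)\|\chi\|_\rho^2$. Write $y=u+(y-u)$ and use Cauchy–Schwarz:
$$\sum_n\rho_n\chi_n\overline{H_n}=\mathbb E[y\,v_\chi(d)]\le(1+o(1))u^2\|\chi\|_\rho.$$
Taking $\chi=H$ gives $\|H\|_\rho\le(1+o(1))u^2$.

Now take $\chi=1$. Outside a negligible event $v(d)\ge y\ge0$, so $\sum\rho_n\overline{H_n}\ge(1-o(1))u^2$. Expanding the square yields $\|H-u^2\|_\rho^2=o(u^4)$. The bound $\rho_n\ge\sigma^2/(RN)$ finishes the proof. ∎

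**Proof of Theorem 1:** For $n\in I_f$ with $K\nmid n$, put $Z_n=(F_n-G_n(x))/(Ku^2)$. By Lemma 4, outside a negligible event,
$$\hat X_n=(H_n/u^2)X_n+Z_n+o(K^{-1/2}).\tag{5}$$

Given $x$, the terms of $F_n$ are independent and bounded by $\ell$. Combine Lemma 2, (3), (4) and Lemma 5, noting that $M\nmid2n$. Outside a negligible event they give
$$\sum_i\mathbb E[y_i^2\mid x]=(1+o(1))Ku^2,\qquad \sum_i\mathbb E[y_i^2e_{-2n}(t_i)\mid x]=o(Ku^2).$$
The component of $F_n$ in any direction of the complex plane therefore has conditional variance at most $(1+o(1))Ku^2/2$. Thus $\mathbb E[|Z_n|^2\mid x]=O(1/(Ku^2))$. Bernstein's inequality in $\lceil\ell\rceil$ equally spaced directions gives, for each fixed $h>0$,
$$\Pr(2K|Z_n|^2\ge h)\le W^{-h+o(1)}.\tag{6}$$
Since $|\hat X_n|\le\ell$ always, negligible events do not affect the expectations below.

(a) The frequency $f=f_k$ is a multiple of $K$ with probability $O(1/K)$. Otherwise (5) gives
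$$\hat X_f-a_k=(H_f/u^2-1)a_k+(H_f/u^2)(X_f-a_k)+Z_f+o(K^{-1/2}).$$
The first three terms have mean square $o(1/K)$, by Lemma 5, by (1) and by the variance bound, respectively. Since $2K|a_k|^2\ge c'>c$, Markov's inequality gives $\Pr(f\notin\hat S)\to0$. This event adds only $o(1/K)$ to the mean square error.

(b) For $n\notin S$, $X_n$ is a coefficient of $\zeta_0$. Outside a negligible event it is $\lesssim N^{-1/2}$, and then $\hat X_n=Z_n+o(K^{-1/2})$. Use (6) with $h$ arbitrarily close to $c$, and with $h=3/\omega$ for large values:
$$\mathbb E\sum_{n\notin S}|\tilde X_n|^2\le\frac NK\,W^{-c+o(1)}+N^{-2+o(1)}.$$
This is $O(N^{-\epsilon})$, because $N/K=W^{\theta+o(1)}$. Each member of $\hat S\setminus S$ contributes at least $c/(2K)$ to the sum, which bounds their expected number.

Finally fix $c_1\in(\theta,c)$. By (5), each $n\in\hat S$ has either $2K|Z_n|^2\ge c_1$ or $K|H_nX_n/u^2|^2\ge\delta$, for a fixed $\delta>0$. The expected number of the first kind is $o(K)$ by (6). That of the second kind is $O(K)$, by Lemma 5 and $\mathbb E|X_n|^2\le1/N$. One FFT of length $M$ computes all the $F_n$. ∎

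### 3.4. Optimality of the ramp and the ALGORITHM

An *open-loop converter* has $K$ disjoint windows of at most $W$ ticks each, and an arbitrary real reference $r(t)$. These are chosen independently of the input and the noise, and are known to the decoder. For each window the converter reports the first tick with $x(t)+w(t)\ge r(t)$, or that there is none. Both the regular PPM and the rand PPM are examples.

**Theorem 6** *Take the input of Section 3.1 and any open-loop converter. Fix $c<\theta$ and suppose $p_k\le c/K$. Then any list $\mathcal L$ of at most $KN^{o(1)}$ frequencies computed from the output has $\Pr(f_k\in\mathcal L)\to0$, uniformly in such $k$. This holds even if the decoder is given $\zeta_0$ and all the other tones.*

**Proof:** Condition on the windows and the reference, and write $\xi=\xi_k$ and $f=f_k$. Let $\Pr_0$ be the law under which the converter receives $x-\xi$ instead of $x$. Under $\Pr_0$ the list is independent of $f$, so $\Pr_0(f\in\mathcal L)\le W^{-\theta+o(1)}$. Let $\Lambda=\ln(d\Pr/d\Pr_0)$ and fix $c'\in(c,\theta)$. Then
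$$\Pr(f\in\mathcal L)\le W^{c'-\theta+o(1)}+\Pr(\Lambda>c'\ln W).\tag{7}$$
We show that the last probability tends to zero.

*Information per tick.* Call a tick in a window *armed* if the window has not fired earlier. Given the input and the past, an armed tick fires with probability $q_t=Q(\eta_t)$, where $\eta_t=(r(t)-x(t))/\sigma$. Under $\Pr_0$ this probability is $Q(\eta_t+\xi(t)/\sigma)$. So $\Lambda$ is a sum, over armed ticks, of Bernoulli log-likelihood ratios.

If $|\eta_t|\le\ell$, the two probabilities differ by $(1+o(1))|Q'(\eta_t)\xi(t)|/\sigma$, which is $o(\min(q_t,1-q_t))$. Expanding the logarithm shows that the term at $t$ has conditional mean $(1+o(1))J_t/2$ and conditional second moment $(1+o(1))J_t$, where
$$J_t=\frac{\xi(t)^2Q'(\eta_t)^2}{\sigma^2q_t(1-q_t)}\le\frac{(\max(\eta_t,0)+C)^2}{\sigma^2}\,q_t\,\xi(t)^2.\tag{8}$$
The bound follows from Mills' inequality. If $|\eta_t|>\ell$, both moments and $J_t$ are negligible.

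*High ticks rarely fire.* Fix a small $\delta>0$ and call $t$ *high* if $\sigma\eta_t>(\sigma^2+2\delta)u$. We claim that the expected number of firings at high ticks is $O(KN^{-\epsilon})$ for some $\epsilon>0$.

Cut each window after the first tick at which the running sum of $Q(r(t))$ reaches $\ell$, if there is one. Up to a cut, some residue class modulo $R$ carries at least $\ell/R$ of this sum. The values of $z+w$ in that class are independent standard normals. Thus with input $z$, a window fires after its cut with probability at most $N^{-1/R}$. By Lemma 2 and (3), the expected number of such firings with input $x$ is $\lesssim KN^{-1/R}+\sqrt K$.

Now put $v=x+w$ and $w'=w-\sigma^2v$. A tone satisfies $\mathbb Ee^{\lambda\xi_m(t)}\le e^{\lambda^2p_m/2}$. Hence
$$\mathbb Ee^{\lambda v(t)+\mu w'(t)}\le e^{(\lambda^2+\mu^2\sigma^2(1-\sigma^2))/2}\le e^{(\lambda^2+\mu^2)/2}.$$
The expected number of window ticks with $v(t)>(1+\delta)u$ is therefore at most $KW^{-2\delta}$.

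A firing at a high tick has $w(t)>(\sigma^2+2\delta)u$. If also $v(t)\le(1+\delta)u$, then $r(t)\le2u$ and $w'(t)\ge\delta u$. For $r(t)\le2u$, Chernoff's bound and Mills' inequality give
$$\Pr\big(v(t)\ge r(t),\ w'(t)\ge\delta u\big)\le CuQ(r(t))W^{-\delta^2}.$$
Summing up to the cut, or over the whole window if it has none, gives at most $Cu(\ell+1)W^{-\delta^2}$ per window. This proves the claim.

The expected sum of $q_t$ over armed high ticks is exactly the expected number of firings at high ticks. Since $\xi(t)^2=O(1/K)$, (8) shows that high ticks contribute $o(1)$ to $\mathbb E\sum_{\rm armed}J_t$.

*The remaining ticks.* By (8), their contribution to $\sum_{\rm armed}J_t$ is at most
$$(1+2\delta/\sigma^2+o(1))^2u^2\,Y,\qquad Y=\sum_{\rm armed}q_t\,\xi(t)^2.$$
There are at most $K$ firings. Hence $\mathbb EY=O(1)$, and $Y$ differs from $\sum_{\rm fired}\xi(t_i)^2$ by a martingale of variance $O(1/K)$. With $\Phi_n=\sum_{\rm fired}e_n(t_i)$,
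$$\sum_{\rm fired}\xi(t_i)^2\le p_k\big(K+|\Phi_{2f}|\big).$$
Let $\mu_n$ be the mean of $\Phi_n$ for the input $z$. Parseval's identity gives $\sum_{n\in\mathbb Z_M}|\mu_n|^2\le MK$, so $\mathbb E|\mu_{2f}|^2\le2RK$. By (3), outside a negligible event, $\mathbb E[\Phi_n\mid x]-\mu_n\lesssim\sqrt K$ for all $n$. Also $\operatorname{Var}(\Phi_n\mid x)\le K$. Thus $\Phi_{2f}/K\to0$ in probability, and $Y\le c+o(1)$ with probability tending to one.

It follows that, with probability tending to one, the conditional means of the terms of $\Lambda$ sum to at most
$$\big((1+2\delta/\sigma^2)^2c+o(1)\big)\ln W.$$
The centered terms form a martingale of variance $O(\ell)$. For small enough $\delta$, the last probability in (7) therefore tends to zero. ∎

## 4. RESULTS AND DISCUSSION

**Equal tones.** The two theorems give an all-or-nothing transition. Such transitions are known in sparse linear regression [14], where the optimal threshold is attained by exhaustive search.

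**Corollary 7** *In the model above, let all tones have power $p$. Let $\mathrm{SNR}=sp/(p_0+\sigma^2)$ be fixed, and let $K/s\to\beta\in(0,\infty)$. Put*
$$\beta^*=\theta\left(1+\frac1{\mathrm{SNR}}\right).$$
*If $\beta>\beta^*$ and $W\le T/\ell^{C_0}$, the rand PPM and the algorithm, with $c$ close enough to $\theta$, achieve $\mathbb E\|\tilde X-X^\circ\|_2^2\to0$. If $\beta<\beta^*$, every open-loop converter and every estimator have*
$$\mathbb E\|\tilde X-X^\circ\|_2^2\ge(1-o(1))\,\mathbb E\|X^\circ\|_2^2.$$
*For $W=\lfloor T/\ell^{C_0}\rfloor$, and for $W=T$ in the lower bound, $\theta=1$.*

**Proof:** We have $Kp\to\theta\beta/\beta^*$. The first assertion follows by summing Theorem 1(a) and (1) over the tones and their conjugates, and adding Theorem 1(b).

For the second, let $U$ be a unit vector parallel to $\tilde X$. Then
$$\|\tilde X-X^\circ\|_2^2\ge\|X^\circ\|_2^2-|\langle U,X^\circ\rangle|^2.$$
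The list $\mathcal L=\{\pm n:|U_n|^2\ge1/(s\ell)\}$ has at most $2s\ell$ members. Since $\|X^\circ\|_1\le\sqrt{2s}$,
$$|\langle U,X^\circ\rangle|\le\|X^\circ_{\mathcal L}\|_2+\sqrt{2/\ell}.$$
By (1) and Theorem 6,
$$\mathbb E\|X^\circ_{\mathcal L}\|_2^2\le2p\sum_k\Pr(f_k\in\mathcal L)+O(s/N)\to0.$$
Finally, $\mathbb E\|X^\circ\|_2^2=sp$ is a positive constant. ∎

**Comparison with linear sampling.** The standard information argument of [3, 4, 5] applies to these same inputs. Vanishing error places most of the $f_k$ in a list of size $O(s)$. By Fano's inequality this takes $(1-o(1))s\ln(N/s)$ nats.

After orthonormalization, each nonadaptive linear measurement of $x+w$ supplies at most $\frac12\ln(1+R/\sigma^2)$ nats, so $\Omega(s\log N)$ measurements are needed. Each adaptive point sample supplies at most $\frac12\ln(1+\mathbb E\|x\|_\infty^2/\sigma^2)=O(\log\log N)$ nats, so $\Omega(s\log N/\log\log N)$ samples are needed. The rand PPM needs $O(s)$ crossings.

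**Crossings and bits.** The saving is in the number of conversions. A delay takes about $\log_2W$ bits. At the threshold the output therefore has
$$(1+1/\mathrm{SNR}+o(1))\,s\log_2(N/s)$$
bits, whatever the value of $\omega$. The comparator may run for $KW$ ticks, and we make no claim about circuit power.

**Scope.** The results are asymptotic. They do not cover a continuous comparator, worst-case frequencies, a few dominant tones, or a reference adapted to earlier outputs. The experiments of [2] mostly use ramps shorter than one Nyquist interval, which is outside the regime studied here.

## 5. CONCLUSION

For polynomially many random tones of equal power and a clocked, noisy comparator, the signal dependence of the rand PPM removes the logarithm from the compressive sampling count. With slow ramps, the sharp number of crossings per tone is $1+1/\mathrm{SNR}$. A linear ramp followed by one thresholded FFT attains this number. No decoder, and no open-loop reference with windows of at most one sampling period, improves on it.
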